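\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Central limit theorems for the overlaps\\ of short-range spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove central limit theorems for the overlaps of the Edwards--Anderson model on $\Z^d$, with no restriction to high temperature and no assumed rate of mixing. In a pure state, the connected overlaps are asymptotically Gaussian if and only if the spin-glass susceptibility is finite. On the Nishimori line this holds at almost every point, in every dimension. In two dimensions we also find the Gaussian limit of the whole overlap array of a finite box, centered at its thermal mean.
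\end{abstract}

\section{Introduction}

For a ferromagnet on $\Z^d$, a single number guarantees normal fluctuations of the order parameter. Newman \cite{Newman} proved from the FKG inequalities that the magnetization obeys the central limit theorem (CLT) as soon as the susceptibility is finite. In a spin glass the order parameter is the overlap between replicas, and frustration rules out the FKG inequalities.

Limit laws for the overlap have therefore been found mainly in mean-field models. For the Sherrington--Kirkpatrick model the CLT was proved at high temperature in \cite{GT,Tal}, and throughout the de Almeida--Thouless region in \cite{KN}. The critical law was identified in \cite{DH}. On the Nishimori line \cite{Nish}, Camilli, Contucci and Mingione \cite{CCM}, building on \cite{EKJ}, showed that the mean-field overlap array is asymptotically Gaussian wherever the pressure is twice differentiable, leaving aside the ordered phase of symmetric priors. Their hypothesis is purely thermodynamic, holds almost everywhere, and makes sense on any lattice. Their proof, by the cavity method, is tied to the complete graph.

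Much less is known for the Edwards--Anderson (EA) model. A CLT follows from quantitative mixing \cite{Bolt}, which is available in perturbative regimes \cite{FI,DKP}. Along the whole Nishimori line one has correlation inequalities \cite{MNC}, identities and self-averaging properties \cite{CGN,Barb}. To our knowledge no limit law for the overlap has been proved there, and no decay rate for correlations is known at intermediate temperatures.

We prove three results for the nearest-neighbor model.
\begin{enumerate}
\item Newman's criterion holds for spin glasses, and it is sharp. In a pure state the connected overlaps satisfy the CLT if and only if the spin-glass susceptibility is finite. The law of the couplings is arbitrary. In a paramagnetic state these are the overlaps themselves.
\item On the Nishimori line, in any dimension, the criterion is met wherever the pressure is twice differentiable. This covers the ordered phase as well.
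\item On the Nishimori line in two dimensions, the mean overlap is the integral of the infinite-volume susceptibility. The thermal fluctuations of the whole overlap array in a finite box are Gaussian, with a covariance determined by the pressure and the specific heat.
\end{enumerate}
Outside the paramagnetic case we do not determine how the thermal mean of the overlap fluctuates from sample to sample.

As in \cite{Newman}, we approximate by a sum over blocks. The blocks become independent after conditioning on a sparse grid of walls; conditional centering is a known tool for Markov fields \cite{CJ}. What replaces FKG is that the variance of the connected overlap is a sum of squares, so that Fatou's lemma forces the blocks to carry all of it. Related phenomena for time series were found in \cite{Han,PW}. In two dimensions we use that a shift of the parameter by $1/n$ is hard to detect in a box of side $n$, yet competes with the boundary. This mechanism comes from \cite{CCFS,AW}. The method of Aizenman and Wehr \cite{AW}, quantified in \cite{DHP}, gives continuity of the mean overlap, whereas we need absolute continuity and the exact density.

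Section \ref{sec:def} states the results and Section \ref{sec:tools} collects the tools. Section \ref{sec:anyd} treats arbitrary dimension and Section \ref{sec:two} the plane. Two intermediate results are proved in the Appendix.

\section{Definitions and main results}\label{sec:def}

Let $d\ge2$, let $\mathbb B$ be the set of nearest-neighbor bonds of $\Z^d$, and let $\sigma_i=\pm1$. For a bond $e=\{i,j\}$ put $\sigma_e=\sigma_i\sigma_j$. The formal Hamiltonian, with the temperature absorbed in the couplings, is
\begin{equation}
-H(\sigma)=\sum_{e\in\mathbb B}J_e\sigma_e+\sum_{i\in\Z^d}J_i\sigma_i .
\end{equation}
To treat link and site overlaps together, let $\I$ be either $\mathbb B$ or $\Z^d$. Let $\Lambda_n=\{0,\dots,n\}^d$, let $I_n$ be the set of elements of $\I$ contained in $\Lambda_n$, and put $N=|I_n|$. Vectors and matrices are indexed by $I_n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Hilbert--Schmidt norm. Given a Gibbs state $\av{\cdot}$, set
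\begin{equation}
x=(\sigma_e)_{e\in I_n},\qquad m=\av{x},\qquad u=x-m,\qquad C_{ef}=\av{u_eu_f}.
\end{equation}
Superscripts label independent replicas, whose joint average is also written $\av\cdot$. The overlaps $q_{ab}=x^a\cdot x^b/N$ decompose as
\begin{equation}\label{eq:dec}
Nq_{ab}=|m|^2+m\cdot u^a+m\cdot u^b+u^a\cdot u^b .
\end{equation}
We call the last term the \emph{connected overlap}.

A \emph{covariant pure state} is a random pair $(J,\mu)$ with two properties. First, it is defined on a probability space carrying an ergodic measure-preserving action of $\Z^d$, and it is covariant under translations. Second, $\mu$ is almost surely an extremal, equivalently tail-trivial \cite{Geo}, Gibbs measure for $J$. Its \emph{spin-glass susceptibility} is
\begin{equation}\label{eq:chi}
\chi=\sum_{f\in\I}\E\,\big(\mu(\sigma_e\sigma_f)-\mu(\sigma_e)\mu(\sigma_f)\big)^2\in(0,\infty],
\end{equation}
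averaged over the $d$ orientations of $e$ when $\I=\mathbb B$.

\begin{theorem}\label{th:gen}
Let $(J,\mu)$ be a covariant pure state. Almost surely, as $n\to\infty$:
\begin{enumerate}
\item[(a)] If $\chi<\infty$, then for every $k$ the array $(u^a\cdot u^b/\sqrt N)_{1\le a<b\le k}$ converges in law under $\mu^{\otimes k}$ to independent $\mathcal N(0,\chi)$ variables.
\item[(b)] If $\chi=\infty$, then $\sup_z\mu^{\otimes2}(|X-z|\le M\sqrt N)\to0$ for every $M$, both for $X=u^1\cdot u^2$ and for $X=Nq_{12}$.
\end{enumerate}
\end{theorem}

We now turn to the Nishimori line. The couplings $J_e$, $e\in\I$, are i.i.d.\ $\mathcal N(t,t)$ with $t>0$, and we consider two cases.
\begin{itemize}
\item \emph{Link overlap}: $\I=\mathbb B$, and there are no fields.
\item \emph{Site overlap}: $\I=\Z^d$, and the bond couplings are i.i.d.\ $\mathcal N(t_0,t_0)$, independent of the fields, for an arbitrary fixed $t_0\ge0$.
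\end{itemize}
Let $\av\cdot^\circ_n$ be the Gibbs state of $\Lambda_n$ with free boundary, and $Z_n^\circ$ its partition function. Let $\partial\Lambda_n$ be the set of sites of $\Lambda_n$ with a coordinate equal to $0$ or $n$. Imposing $\sigma=+1$ on $\partial\Lambda_n$ defines $\av\cdot_n^+$ and $Z_n^+$. The pressure $p(t)=\lim_nN^{-1}\E\log Z_n^\circ$ is convex \cite{MNC}, and hence twice differentiable almost everywhere.

\begin{theorem}\label{th:NL}
In either case, for all $d\ge2$ and $t>0$, the Gibbs states of $[-r,r]^d$ with plus boundary converge almost surely to a covariant pure state $\mu^+$. If $p$ is twice differentiable at $t$, its susceptibility satisfies $\chi(t)\le2p''(t)$. In particular, the conclusion of Theorem \ref{th:gen}(a) holds for almost every $t$.
\end{theorem}

The last result involves the specific heat $c(t)=\lim_nN^{-1}\E\av{(J\cdot u)^2}_n^\circ$. This limit exists by Lemma \ref{lem:energy}.

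\begin{theorem}\label{th:2d}
Let $d=2$. In either case the following hold.
\begin{enumerate}
\item[(a)] The pressure is $C^1$ on $(0,\infty)$, and $p'(t')-p'(t)=\frac12\int_t^{t'}\chi(s)\,ds$ for all $0<t<t'$.
\item[(b)] For $1\le a<b\le k$ let $\xi_{ab}=\sqrt N\,(q_{ab}-\av{q_{ab}}_n^\circ)$. Let $\Gamma_{ab}=G_{ab}+G_a+G_b$, where the $G$'s are independent centered Gaussians with
\begin{equation}\label{eq:var}
\operatorname{Var}G_{ab}=2p''(t),\qquad
\operatorname{Var}G_a=\gamma(t):=2p''(t)+\frac{c(t)}{t^2}-\frac{2(1-p'(t))}{t}.
\end{equation}
Then for every $k$, every bounded continuous $F$ and every $T<\infty$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\int_0^T\E\,\big|\av{F(\boldsymbol\xi)}_n^\circ-\E F(\boldsymbol\Gamma)\big|\,dt=0 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
Take $\I=\Z^d$, zero field, and $\mu$ symmetric under spin flip, as is the case when the Gibbs measure is unique. Then $m=0$. Theorem \ref{th:gen} says that the $\sqrt Nq_{ab}$ are asymptotically independent Gaussians exactly when $\sum_i\E\av{\sigma_0\sigma_i}^2<\infty$. The convergence holds for almost every sample, and so also under $\E\av\cdot$.
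\end{remark}

\begin{remark}
Square-summable correlations alone do not imply (a) for a stationary field. If $\sigma_{(i,j)}=\eta_i\eta_j'$ with independent uniform signs, the spins are uncorrelated, but $\sqrt Nq_{12}$ tends to a product of two Gaussians. This field has a non-trivial tail.
\end{remark}

\section{Methods and preliminary results}\label{sec:tools}

The letter $K$ denotes constants independent of $n$.

\subsection{Properties of the posterior measures}

On the Nishimori line, let $\sigma^*$ consist of i.i.d.\ uniform signs independent of $J$, and put $y_e=\sigma_e^*J_e$ for every coupling. Given $\sigma^*$, the observations $y_e$, $e\in\I$, are independent $\mathcal N(t\sigma_e^*,t)$. The gauge transformation $\sigma\mapsto\sigma\sigma^*$, $J\mapsto y$ turns $\av\cdot_n^\circ$ into the conditional law of $\sigma^*$ given the observations inside $\Lambda_n$. For $\av\cdot_n^+$ one also conditions on $\sigma^*$ along $\partial\Lambda_n$. Scalar products such as $m\cdot u$ and $J\cdot u$ are gauge invariant, as is $\|C\|$, so we may work in either picture. In the second picture a replica may be exchanged with $\sigma^*$. This is the Nishimori identity \cite{Nish}.

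We use two standard facts about posterior means and covariances. If $m$ and $m'$ correspond to $\sigma$-fields $\mathcal G\subset\mathcal G'$, then
\begin{equation}\label{eq:pyth}
\E[(m_e'-m_e)^2\mid\mathcal G]=\E[(m_e')^2\mid\mathcal G]-m_e^2 .
\end{equation}
Next, let $A\subset\I$ be finite, and add to $\mathcal G$ the observations $s\sigma_f^*+\sqrt s\,z_f$, $f\in A$, with new standard Gaussians $z_f$. This adds independent $\mathcal N(s,s)$ variables to the couplings in $A$, and
\begin{equation}\label{eq:MNC}
\frac{d}{ds}\E[m_e^2\mid\mathcal G]=\sum_{f\in A}\E[C_{ef}^2\mid\mathcal G].
\end{equation}
This is the identity of \cite{MNC}. It holds for any prior, in particular for the law given $\mathcal G$, because in continuous time $dm_e=\sum_{f\in A}C_{ef}\,dB_f$ with $B$ the innovation Brownian motion.

\begin{lemma}\label{lem:plus}
The limit $\mu^+$ in Theorem \ref{th:NL} exists and is a covariant pure state. In the second picture it is the law of $\sigma^*$ given $\mathcal T=\bigcap_r\sigma\big(y,(\sigma_i^*)_{|i|_\infty\ge r}\big)$.
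\end{lemma}

\begin{proof}
Let $\mu$ be the law of $\sigma^*$ given $\mathcal T$, and let $f$ be local. Write $f_r(y,\sigma)$ for its Gibbs average in $[-r,r]^d$ with couplings $y$ and boundary condition $\sigma$. Backward martingale convergence gives $f_r(y,\sigma^*)\to\mu(f)$ almost surely. Hence the limit exists and is a Gibbs measure. It is covariant because $\mathcal T$ is preserved by translations.

Since $y$ and $\mu$ are $\mathcal T$-measurable, conditioning on $\mathcal T$ gives $f_r(y,\sigma)\to\mu(f)$ for $\mu$-almost every $\sigma$. The left side converges to the conditional expectation of $f$ given the tail, so the tail is trivial.
\end{proof}

Put $\theta(t)=\E\,\mu^+(\sigma_e)^2$, which by symmetry does not depend on $e\in\I$. For $\#\in\{\circ,+\}$, let $\theta_n^\#=\E|m|^2/N$ and $\chi_n^\#=\E\|C\|^2/N$, computed in the state $\av\cdot_n^\#$.

\begin{lemma}\label{lem:reg}
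We have $\theta_n^\circ\le\theta\le\theta_n^+$, $(\theta_n^\#)'=\chi_n^\#$, and
\begin{equation}\label{eq:area}
\int_0^\infty(\theta_n^+-\theta_n^\circ)\,dt\le K_0/n,
\end{equation}
with $K_0$ depending only on $d$. The function $\theta$ is non-decreasing and $p$ is a primitive of $(1+\theta)/2$.

Moreover, almost every $t$ is \emph{regular}, in the following sense. For each local function $f$ of $(\sigma_e)_{e\in\I}$, its free and plus averages in a box converge in $L^2$ to $\mu^+(f)$ as the boundary recedes from the support of $f$. At regular points $\theta_n^\#\to\theta$ and $\liminf_n\chi_n^\#\ge\chi$.
\end{lemma}

\begin{proof}
The first two claims follow from \eqref{eq:pyth} and \eqref{eq:MNC}. Gaussian integration by parts and the Nishimori identity give $\frac{d}{dt}\E\log Z_n^\#=\frac N2(1+\theta_n^\#)$. The quantity $\E\log(Z_n^\circ/Z_n^+)$ is the conditional entropy of $\sigma^*$ on $\partial\Lambda_n$ given the observations. It therefore lies in $[0,|\partial\Lambda_n|\log2]$, which proves \eqref{eq:area}.

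By martingale convergence and \eqref{eq:pyth}, plus averages converge to those of $\mu^+$, and free averages converge to those of the law $\mu^\circ$ of $\sigma^*$ given $y$. Thus $\theta_n^+\to\theta$, so $\theta$ is monotone, and $\theta_n^\circ\to\E\mu^\circ(\sigma_e)^2$. By \eqref{eq:area} these limits agree for almost every $t$, which gives the claim on $p$.

At such a $t$, \eqref{eq:pyth} yields $\mu^\circ(\sigma_e)=\mu^+(\sigma_e)$ almost surely for all $e\in\I$. Let $A\subset\I$ be finite and $g\in\mathbb Q^A$. Adding $g$ to $J$ preserves null sets and tilts both measures by $\exp\sum_{e\in A}g_e\sigma_e$. So the two log-Laplace transforms of $(\sigma_e)_{e\in A}$ have the same gradient on $\mathbb Q^A$, and the two laws coincide. Hence $t$ is regular. The bound on $\chi_n^\#$ follows by keeping the pairs $e,f$ within a fixed distance and then letting that distance grow.
\end{proof}

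\subsection{Conditioning on walls}

Here $\av\cdot$ is any Gibbs measure on $\Z^d$, or a free box. Fix $\ell\ge2$, and let $W$ be the set of sites having a coordinate in $\ell\Z$. The \emph{cells} are the boxes $Q=i+\Lambda_\ell$ with $i\in\ell\Z^d$. Given $\sigma_W$, the interiors of the cells are independent.

Let $\hat m$ and $\hat C$ be the conditional mean and covariance of $x$ given $\sigma_W$, and set
\begin{equation}
v=x-\hat m,\qquad w=\hat m-m,\qquad\bar C=\av{\hat C}.
\end{equation}
Then $u=v+w$ and $C=\bar C+\av{ww^\intercal}$, so $0\le\bar C\le C$ as matrices. Since $\av{u_ev_f}=\bar C_{ef}$,
\begin{equation}\label{eq:gap}
\av{(u^1\cdot u^2-v^1\cdot v^2)^2}=\|C\|^2-\|\bar C\|^2 .
\end{equation}
Let $\|C\|_R^2$ be the sum of $C_{ef}^2$ over pairs at distance at most $R$. All entries are bounded by one, so $C_{ef}^2-\bar C_{ef}^2\le2|\av{w_ew_f}|\le\av{w_e^2}+\av{w_f^2}$. Dropping the distant pairs, whose contribution is non-negative, gives
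\begin{equation}\label{eq:fatou}
\|\bar C\|^2\ge\|C\|_R^2-K_R\av{|w|^2},
\end{equation}
with $K_R$ independent of $\ell$.

Now condition on the walls of $k$ replicas, and let $g$ be a vector that does not depend on the spins. The variables $v^a\cdot v^b$ ($a<b$) and $g\cdot v^a$ are uncorrelated, and jointly they form a sum of independent centered contributions of the cells. For centered $X$ we have $|\E e^{iX}-e^{-\E X^2/2}|\le\E|X|^3$. Applying this in each cell,
\begin{multline}\label{eq:cclt}
\Big\langle\exp\frac{i}{\sqrt N}\Big(\sum_{a<b}\lambda_{ab}\,v^a\cdot v^b+\sum_a\lambda_a\,g\cdot v^a\Big)\,\Big|\,\text{walls}\Big\rangle\\
=\exp\Big(-\sum_{a<b}\lambda_{ab}^2\frac{\tr\hat C^a\hat C^b}{2N}-\sum_a\lambda_a^2\frac{g^\intercal\hat C^ag}{2N}\Big)+O\Big(\sum_e\frac{1+|g_e|^3}{N^{3/2}}\Big).
\end{multline}
The implied constant depends only on $d,\ell,k$ and the $\lambda$'s.

\subsection{Lemmata}

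\begin{lemma}\label{lem:pure}
In a covariant pure state the following hold almost surely.
\begin{enumerate}
\item[(i)] $\lim_{\ell\to\infty}\limsup_n\av{|w|^2}/N=0$.
\item[(ii)] For fixed $\ell$, let $f_Q$ be uniformly bounded functions of two replicas in the cell $Q$. They may depend on $n$ and on the disorder. Then $N^{-1}\sum_Q(f_Q-\av{f_Q})\to0$ in $L^2(\mu^{\otimes2})$, the sum being over the cells whose interior meets $\Lambda_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Compare the law of the spins in $i+\Lambda_\ell$ with their conditional law given the spins at distance at least $r$ from $i$. Let $\alpha_i(\ell,r)$ be the $\mu$-average of the total variation distance between the two. This field is stationary in $i$, and tail triviality gives $\E\alpha_0(\ell,r)\to0$ as $r\to\infty$.

If $e$ is contained in $i+\Lambda_1$ and $i$ is at distance at least $r$ from $W$, then $\av{w_e^2}\le4\alpha_i(1,r)$. By the ergodic theorem,
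\[
\limsup_n\av{|w|^2}/N\le K\big(\E\alpha_0(1,r)+r/\ell\big).
\]
Letting $\ell\to\infty$ and then $r\to\infty$ proves (i).

If $Q=i+\Lambda_\ell$ and $Q'$ is at distance at least $r$ from $i$, the covariance of $f_Q$ and $f_{Q'}$ is at most $K\alpha_i(\ell,r)$. The variance in (ii) is therefore at most $KN^{-1}\sum_{i\in\Lambda_n}\alpha_i(\ell,r)+O(1/N)$. Let $n\to\infty$ and then $r\to\infty$.
\end{proof}

The next two lemmas concern the free box on the Nishimori line, in any dimension. They handle the terms $m\cdot u^a$ in \eqref{eq:dec}, whose variance is not a sum of squares. The first shows that the part of $m\cdot u$ carried by the walls can be traded for an energy.

\begin{lemma}\label{lem:div}
In the state $\av\cdot_n^\circ$,
\begin{align}
\E\av{((m+J/t)\cdot w)^2}&\le t^{-1}\E\av{|w|^2}+\E\av{\|\hat C-C\|^2},\label{eq:div}\\
\E\av{(m\cdot u)^2}&=\E\|C\|^2+t^{-2}\E\av{(J\cdot u)^2}-t^{-1}\E\tr C.\label{eq:sum}
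\end{align}
\end{lemma}

\begin{proof}
Work in the second picture and replace the replica by $\sigma^*$, so that $x=x^*$. For fixed $\sigma^*$, the vector $w$ is a smooth function of $(y_e)_{e\in I_n}$ with symmetric Jacobian $\hat C-C$. Its Gaussian divergence is $\delta(w)=(y/t-x^*)\cdot w-\operatorname{div}w$. Integrating by parts twice shows that $\E\delta(w)^2$ equals the right side of \eqref{eq:div}.

Since the spins are $\pm1$, we have $\operatorname{div}w=|m|^2-|\hat m|^2=-(m+\hat m)\cdot w$. Hence
\[
\delta(w)=(m+y/t)\cdot w-v\cdot w .
\]
The two terms are orthogonal, because $v$ is centered given the observations and $\sigma_W^*$. This proves \eqref{eq:div}.

The same computation with $W=\Lambda_n$ gives $\delta(u)=(m+y/t)\cdot u$ and $\E\delta(u)^2=t^{-1}\E\tr C+\E\|C\|^2$. One more integration by parts gives
\[
\E[\delta(u)\,y\cdot u]=\E[|u|^2-u^\intercal Cy]=\E\tr C.
\]
Expanding the square of $m\cdot u=\delta(u)-y\cdot u/t$ yields \eqref{eq:sum}.
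\end{proof}

The second lemma says that the energy is Gaussian at every point of the line, critical points included. In statistical language, local asymptotic normality survives when the spins are hidden, a question studied in general in \cite{LY}.

\begin{lemma}\label{lem:energy}
For every $t>0$ the limit $c(t)$ exists, and the law of $J\cdot u/\sqrt N$ under $\av\cdot_n^\circ$ converges in probability to $\mathcal N(0,c(t))$.
\end{lemma}

\begin{proof}
Let $U_n(J)=\av{J\cdot x}_n^\circ$ and $V_n=\operatorname{Var}U_n$. Then $U_n$ is the conditional expectation of $y\cdot x^*=\sum_{e\in I_n}J_e$ given the observations. Therefore
\[
c_n^\circ:=N^{-1}\E\av{(J\cdot u)^2}_n^\circ=t-V_n/N .
\]
Place $\nu=\lfloor(n+1)/(\ell+1)\rfloor^d$ disjoint translates of $\Lambda_\ell$ in $\Lambda_n$, and let $U^{(j)}$ be the mean energy of the $j$-th one with free boundary. These variables are i.i.d., and $\lim_n\nu|I_\ell|/N=1-O(1/\ell)$. The conditional expectation of $U_n$ given the observations inside the small boxes is
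\[
S(J)=\sum_jU^{(j)}+t(N-\nu|I_\ell|).
\]
Thus $0\le\E(U_n-S)^2=V_n-\nu V_\ell$. Letting $n\to\infty$ and then $\ell\to\infty$ gives $\liminf V_n/N\ge\limsup V_n/N$. So $c(t)$ exists, and
\begin{equation}\label{eq:US}
\lim_\ell\limsup_nN^{-1}\E(U_n-S)^2=0 .
\end{equation}

Let $\Psi_n(\lambda)=\log\av{e^{\lambda J\cdot u/\sqrt N}}_n^\circ$ and $\tau=1+\lambda/\sqrt N$. Write $\tau J$ for the couplings in which those of $I_n$ are multiplied by $\tau$. Then
\[
\Psi_n'(\lambda)=N^{-1/2}\big(\tau^{-1}U_n(\tau J)-U_n(J)\big).
\]
The density of the law of $\tau J$ with respect to that of $J$ has second moment $(1+O(1/N))^N=O(1)$. By Cauchy--Schwarz and \eqref{eq:US}, we may replace $U_n$ by $S$ at both arguments. The error vanishes in probability as $n\to\infty$ and then $\ell\to\infty$.

The derivative of $\tau^{-1}U^{(j)}(\tau J)$ at $\tau=1$ is the thermal variance of the energy of the $j$-th box. Its second derivative is bounded by $8(\sum|J_e|)^3$, the sum being over that box. Taylor's formula and the law of large numbers give
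\[
N^{-1/2}\big(\tau^{-1}S(\tau J)-S(J)\big)\longrightarrow\lambda\big(c_\ell^\circ+O(1/\ell)\big)
\]
in probability. Hence $\Psi_n'(\lambda)\to c(t)\lambda$ in probability for every $\lambda$. Since $\Psi_n'$ is monotone and $\Psi_n(0)=0$, it follows that $\Psi_n(\lambda)\to c(t)\lambda^2/2$ in probability, locally uniformly in $\lambda$.
\end{proof}

\section{Proof of Theorems \ref{th:gen} and \ref{th:NL}}\label{sec:anyd}

\begin{proof}[Proof of Theorem \ref{th:gen}]
By the ergodic theorem, $\|C\|_R^2/N$ converges almost surely to the sum \eqref{eq:chi} truncated at distance $R$. Using \eqref{eq:fatou} and Lemma \ref{lem:pure}(i), and letting $R\to\infty$ last, we get
\begin{equation}\label{eq:lower}
\liminf_\ell\liminf_n\|\bar C\|^2/N\ge\chi .
\end{equation}
Since $\av{\tr\hat C^1\hat C^2}=\|\bar C\|^2$, Lemma \ref{lem:pure}(ii) gives, for fixed $\ell$,
\begin{equation}\label{eq:lln}
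N^{-1}\big(\tr\hat C^1\hat C^2-\|\bar C\|^2\big)\to0\quad\text{in }L^2(\mu^{\otimes2}).
\end{equation}

(a) The ergodic theorem for $\sum_{f\in\I}C_{ef}^2$ gives $\limsup_n\|C\|^2/N\le\chi$. As $\|\bar C\|\le\|C\|$, \eqref{eq:lower} shows that $\|C\|^2/N$ and $\|\bar C\|^2/N$ both approach $\chi$ when $n\to\infty$ and then $\ell\to\infty$. By \eqref{eq:gap}, \eqref{eq:cclt} with $g=0$, and \eqref{eq:lln},
\[
\Big|\av{e^{i\sum\lambda_{ab}u^a\cdot u^b/\sqrt N}}-e^{-\|\bar C\|^2\sum\lambda_{ab}^2/2N}\Big|
\le\sum_{a<b}|\lambda_{ab}|\Big(\frac{\|C\|^2-\|\bar C\|^2}{N}\Big)^{1/2}+o(1).
\]
The characteristic function on the left does not depend on $\ell$. It therefore tends to $\exp(-\chi\sum\lambda_{ab}^2/2)$.

(b) In both cases $X=(v^1+g^1)\cdot(v^2+g^2)$, where $g^1,g^2$ are determined by the walls. Given the walls, $X$ is a constant plus a sum of independent terms bounded by $K\ell^d$. The variables $v^1\cdot v^2$, $g^1\cdot v^2$ and $v^1\cdot g^2$ are uncorrelated, so the conditional variance $s^2$ of $X$ is at least $\tr\hat C^1\hat C^2$. By the Berry--Esseen theorem, an interval of length $2M\sqrt N$ has conditional probability at most $(M\sqrt N+K\ell^d)/s$.

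Given $L$, \eqref{eq:lower} and \eqref{eq:lln} provide an $\ell$ for which $s^2\ge L^2N$ with probability tending to one. The upper limit in (b) is thus at most $M/L$, and $L$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:NL}]
The first claim is Lemma \ref{lem:plus}. By Lemma \ref{lem:reg}, $(1+\theta)/2$ is everywhere a subgradient of $p$. So $\theta'(t)=2p''(t)$ at every point of twice differentiability.

Fix a finite $A\subset\I$, and let $\E_s$ denote the expectation when the couplings in $A$ have parameter $t+s$. By \eqref{eq:MNC}, the mean of $m_e^2$ in a plus box increases with the parameter of each coupling. Passing to infinite volume, $\E_s\,\mu^+(\sigma_e)^2\le\theta(t+s)$. Applying \eqref{eq:MNC} with $\mathcal G=\mathcal T$,
\[
\theta(t+s)-\theta(t)\ge\int_0^s\sum_{f\in A}\E_{s'}C_{ef}^2\,ds' .
\]
The integrand is continuous, because only finitely many couplings vary. Divide by $s$, let $s\downarrow0$, and then let $A\uparrow\I$. This gives $\chi(t)\le\theta'(t)$.
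\end{proof}

\section{Proof of Theorem \ref{th:2d}}\label{sec:two}

In a finite box, part of the susceptibility could come from pairs at distances that diverge with $n$. The walls would miss that part. Part (a) shows that in two dimensions it is negligible.

\subsection{Proof of part (a)}

We know that $\chi\le\theta'$ almost everywhere. Hence $\chi$ is integrable, and $\int_t^{t'}\chi\le\theta(t')-\theta(t)$. To prove the reverse inequality, fix $0<t_1<t_2<t_3<t_4$ with $t_2,t_3$ regular. We claim that
\begin{equation}\label{eq:claim}
\theta(t_3)-\theta(t_2)\le\int_{t_1}^{t_4}\chi(t)\,dt .
\end{equation}

In this subsection $m^\circ,C^\circ$ refer to the free box, and $m,C$ to the restriction of $\mu^+$ to $I_n$. As functions of the couplings, none of them depends on $t$. The density $\rho_t$ of $(J_e)_{e\in I_n}$ satisfies
\begin{equation}\label{eq:score}
\partial_t\log\rho_t=\frac{N}{2t^2}D(t,J),\qquad D(t,J)=\frac{|J|^2}{N}-t-t^2 .
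\end{equation}
Fix large $L$ and $M$, put $\varepsilon=L/n$, and let $\psi_M(t)$ be the indicator of $|D(t,J)|\le M/n$. Write $\E_{t,s}$ for the expectation when the couplings in $I_n$ have parameter $t+s$ and the other couplings in $\I$ have parameter $t$. Let $\E_t=\E_{t,0}$. The estimates in the first two steps are uniform in $t\in[t_1,t_4]$ and $s\in[0,\varepsilon]$. Recall that $N\asymp n^2$.

\emph{Step 1: comparison with infinite volume.} Start at parameter $t$ from two $\sigma$-fields, the one generated by the observations in $\Lambda_n$ and the larger one $\mathcal T$. The event $B=\{|D(t,J)|\le(M+1)/n\}$ belongs to both, since $|J|=|y|$. Add the same observations on $I_n$ to both, as in \eqref{eq:MNC}.

By \eqref{eq:pyth}, the quantity $\E[\mathbf 1_B(|m|^2-|m^\circ|^2)]$ is non-negative at $s=\varepsilon$, and at most $N(\theta-\theta_n^\circ)(t)$ at $s=0$. So \eqref{eq:MNC} gives
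\[
\int_0^\varepsilon\E[\mathbf 1_B\|C^\circ\|^2]\,ds\le\int_0^\varepsilon\E[\mathbf 1_B\|C\|^2]\,ds+N(\theta-\theta_n^\circ)(t).
\]
Here the covariances are evaluated at $J+\Delta$, with $\Delta_e$, $e\in I_n$, independent $\mathcal N(s,s)$.

The difference $D(t+s,J+\Delta)-D(t,J)$ is an average of $N$ independent centered variables with $L^8$ norm $O(\sqrt\varepsilon)$. Its own $L^8$ norm is thus $O(n^{-3/2})$, and it exceeds $1/n$ in absolute value with probability $O(n^{-4})$. Since $\|C\|^2$ and $\|C^\circ\|^2$ are at most $N^2$,
\begin{multline}\label{eq:step1}
\int_0^\varepsilon\E_{t,s}[\psi_M(t+s)\|C^\circ\|^2]\,ds\\
\le\int_0^\varepsilon\E_{t,s}[\psi_{M+2}(t+s)\|C\|^2]\,ds+N(\theta-\theta_n^\circ)(t)+O(\varepsilon).
\end{multline}

\emph{Step 2: change of measure.} Where $\psi_{M+2}(t+s)=1$, we have $D(r,J)=O(1/n)$ for all $r\in[t,t+s]$. By \eqref{eq:score}, $\log(\rho_{t+s}/\rho_t)=O(N\varepsilon/n)=O(1)$ there. This is where $d=2$ is essential. It follows that
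\[
\E_{t,s}\big[\psi_{M+2}(t+s)\|C\|^2/N\big]\le\chi(t)+K_{L,M}\,\E_t\big|\,\|C\|^2/N-\chi(t)\big| .
\]
When $\chi(t)<\infty$, the last expectation tends to zero, by the ergodic theorem and truncation at distance $R$. It is also bounded by the integrable function $2\chi(t)$.

Integrate \eqref{eq:step1} over $t\in[t_1,t_4]$ and divide by $\varepsilon N$. On the left $\E_{t,s}$ may be replaced by $\E_{t+s}$, since only couplings inside the box appear. By \eqref{eq:area} and dominated convergence,
\begin{equation}\label{eq:step2}
\limsup_n\int_{t_2}^{t_3}\E_t\big[\psi_M(t)\|C^\circ\|^2/N\big]\,dt\le\int_{t_1}^{t_4}\chi\,dt+\frac{K_0}{L}.
\end{equation}

\emph{Step 3: removing the cutoff.} Lemma \ref{lem:cut} in the Appendix states that, for every $J$,
\begin{equation}\label{eq:cut}
\int_{t_2}^{t_3}(1-\psi_M(t))\rho_t(J)\,dt\le\frac{K}{M^2}\int_{t_1}^{t_4}\rho_t(J)\,dt,
\end{equation}
with $K$ depending only on $t_1,\dots,t_4$. Multiply by $\|C^\circ\|^2/N$ and integrate over the couplings. The right side becomes $KM^{-2}\int_{t_1}^{t_4}\chi_n^\circ\le KM^{-2}$. Together with \eqref{eq:step2}, this gives
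\[
\theta(t_3)-\theta(t_2)=\lim_n\int_{t_2}^{t_3}\chi_n^\circ\,dt\le\int_{t_1}^{t_4}\chi\,dt+\frac{K_0}{L}+\frac{K}{M^2}.
\]
Letting $L,M\to\infty$ proves \eqref{eq:claim}.

Given $t<t'$, let $t_1,t_2\uparrow t$ and $t_3,t_4\downarrow t'$. Monotonicity of $\theta$ gives $\theta(t')-\theta(t)\le\int_t^{t'}\chi$, and so equality holds. Then $\theta$ is continuous and $p'=(1+\theta)/2$, which proves (a).

We record a consequence. On an interval with regular endpoints, $\int\chi_n^\#\to\int\chi$, and $\liminf_n\chi_n^\#\ge\chi$ almost everywhere. Dominated convergence gives $\int(\chi-\chi_n^\#)_+\to0$, and therefore
\begin{equation}\label{eq:L1}
\chi_n^\circ\to\chi\quad\text{and}\quad\chi_n^+\to\chi\qquad\text{in }L^1_{\rm loc}(0,\infty).
\end{equation}

\subsection{Proof of part (b)}

By \eqref{eq:L1}, every sequence of sizes has a subsequence along which $\chi_n^\circ(t)$ and $\chi_n^+(t)$ converge to $\chi(t)=2p''(t)<\infty$ for almost every $t$. Fix such a $t$, also regular. By bounded convergence, it suffices to show that along this subsequence the Gibbs characteristic function of $\boldsymbol\xi$ converges in probability to that of $\boldsymbol\Gamma$.

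From now on $\av\cdot=\av\cdot_n^\circ$, and both $n$ and $\ell$ run through the subsequence. We write $X\simeq Y$ when $\lim_\ell\limsup_n|X-Y|/N=0$.

By the Nishimori identity, the conditional measure in a complete cell is distributed, up to gauge, as $\av\cdot_\ell^+$. Incomplete cells contribute $o(N)$. Hence
\[
\E\av{|w|^2}=\E\av{|\hat m|^2}-\E|m|^2\simeq N(\theta_\ell^+-\theta_n^\circ)\simeq0,\qquad
\E\av{\|\hat C\|^2}\simeq N\chi_\ell^+\simeq N\chi .
\]
We also have $\E\|C\|^2\simeq N\chi$. By regularity, $\E\|C\|_R^2/N$ tends to the truncated susceptibility. So \eqref{eq:fatou} and $\|\bar C\|\le\|C\|$ give $\E\|\bar C\|^2\simeq N\chi$. Since $\tr C\bar C\ge\|\bar C\|^2$,
\[
\E\av{\|\hat C-C\|^2}\le\E\av{\|\hat C\|^2}+\E\|C\|^2-2\E\|\bar C\|^2\simeq0 .
\]
Put $Y=m\cdot v-J\cdot w/t$, so that $m\cdot u-Y=(m+J/t)\cdot w$. From \eqref{eq:gap} and \eqref{eq:div} we obtain
\begin{equation}\label{eq:repl}
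\E\av{(u^1\cdot u^2-v^1\cdot v^2)^2}\simeq0,\qquad\E\av{(m\cdot u-Y)^2}\simeq0 .
\end{equation}

Now keep $\ell$ fixed. By Lemma \ref{lem:lln} in the Appendix, there are constants such that, in $L^1(\E\av\cdot)$,
\begin{equation}\label{eq:const}
\frac{\tr\hat C^1\hat C^2}{N}\to\bar\chi_\ell,\qquad\frac{m^\intercal\hat Cm}{N}\to\kappa_\ell,\qquad\frac{J^\intercal\hat CJ}{N}\to\bar c_\ell .
\end{equation}
Applying \eqref{eq:cclt} with one replica and $g=J$,
\[
\av{e^{i\lambda J\cdot u/\sqrt N}}-e^{-\bar c_\ell\lambda^2/2}\av{e^{i\lambda J\cdot w/\sqrt N}}\to0
\]
in probability. By Lemma \ref{lem:energy}, then, $\av{e^{i\lambda J\cdot w/\sqrt N}}\to e^{-(c-\bar c_\ell)\lambda^2/2}$ in probability.

Next apply \eqref{eq:cclt} with $k$ replicas and $g=m$. The variables $J\cdot w^a$ are determined by the walls and are independent under $\av\cdot$. Therefore, in probability,
\begin{equation}\label{eq:final}
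\Big\langle\exp\frac{i}{\sqrt N}\Big(\sum_{a<b}\lambda_{ab}\,v^a\cdot v^b+\sum_a\lambda_aY^a\Big)\Big\rangle
\to\exp\Big(-\frac{\bar\chi_\ell}{2}\sum_{a<b}\lambda_{ab}^2-\frac{\gamma_\ell}{2}\sum_a\lambda_a^2\Big),
\end{equation}
where $\gamma_\ell=\kappa_\ell+(c-\bar c_\ell)/t^2$.

It remains to let $\ell\to\infty$. We have $\bar\chi_\ell=\lim_n\E\|\bar C\|^2/N\to\chi$. Orthogonality of $v$ and $w$ gives $\E\av{(J\cdot w)^2}/N\to c-\bar c_\ell$, and then $\E\av{Y^2}/N\to\gamma_\ell$. On the other hand, \eqref{eq:sum} gives
\[
\E\av{(m\cdot u)^2}/N\to\chi+c/t^2-(1-\theta)/t=\gamma(t).
\]
So $\gamma_\ell\to\gamma(t)$ by \eqref{eq:repl}.

By \eqref{eq:repl} and \eqref{eq:final}, the joint Gibbs law of the variables $u^a\cdot u^b/\sqrt N$ and $m\cdot u^a/\sqrt N$ converges in probability to that of the $G_{ab}$ and $G_a$. Since $N\av{q_{ab}}=|m|^2$, the decomposition \eqref{eq:dec} completes the proof.\qed

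\section{Conclusions and perspectives}

In a pure state of a short-range spin glass, finite susceptibility is necessary and sufficient for normal fluctuations of the connected overlap. On the Nishimori line, the differentiability hypothesis of \cite{CCM} implies this condition in every dimension. In two dimensions the thermal fluctuations of the whole array have the structure found in mean field, with the variances \eqref{eq:var}.

The proof of Theorem \ref{th:2d}(b) uses the dimension only through part (a). It therefore applies for $d\ge3$ on any interval where $2p'$ is a primitive of $\chi$. Proving that identity there would in particular exclude first-order transitions, and we leave it open.

The other open point is the term $|m|^2$ in \eqref{eq:dec}. In mean field it contributes one more Gaussian variable, common to all overlaps \cite{CCM}. On the lattice the Gaussian Poincar\'e inequality suggests controlling it through $\E|Cm|^2/N$. Our estimates bound only $\E\,m^\intercal Cm/N$, so a CLT for this term seems to need further input.

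\appendix
\section{Intermediate results for the proof of Theorem \ref{th:2d}}

\begin{lemma}\label{lem:cut}
Inequality \eqref{eq:cut} holds.
\end{lemma}

\begin{proof}
Let $\varphi$ be smooth, supported in $(t_1,t_4)$, and equal to one on $[t_2,t_3]$. For fixed $J$, \eqref{eq:score} and integration by parts in $t$ give
\[
\int\frac{N}{2t^2}\varphi^2D^2\rho_t\,dt=\int\varphi^2D\,\partial_t\rho_t\,dt=\int\big((1+2t)\varphi^2-2\varphi\varphi'D\big)\rho_t\,dt .
\]
Use $2|\varphi\varphi'D|\le\frac{N}{4t^2}\varphi^2D^2+\frac{4t^2}{N}(\varphi')^2$ and absorb the first term on the left. This gives $N\int_{t_2}^{t_3}D^2\rho_t\,dt\le K\int_{t_1}^{t_4}\rho_t\,dt$. Finally, $1-\psi_M\le ND^2/M^2$, because $N\ge n^2$.
\end{proof}

\begin{lemma}\label{lem:lln}
For regular $t$ and fixed $\ell$, the limits \eqref{eq:const} exist and are deterministic.
\end{lemma}

\begin{proof}
Each quantity has the form $N^{-1}\sum_Qf_Q$ with $|f_Q|\le K_\ell(1+\sum_{e\subset Q}J_e^2)$. Incomplete cells may thus be dropped. For a complete cell, $f_Q$ is a fixed continuous function of the couplings in $Q$ and of $m_e,\sigma_e^1,\sigma_e^2$ for $e\in\I$ in $Q$. In the link case this uses that $\hat C$ is invariant under a global spin flip, so that it is a function of the bond variables of the connected set $Q$.

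Define $f_Q$ by the same formula in the state $\mu^+$, and consider its average over a cube of $L^d$ cells. The field $\av{f_Q}$ is a covariant function of the i.i.d.\ couplings, so it is ergodic under $\ell\Z^d$. Its averages converge in $L^1$ to a constant $\bar f$. The averages of $f_Q-\av{f_Q}$ tend to zero in $L^1$, by Lemma \ref{lem:pure}(ii) after truncating large couplings. Hence the average of $f_Q$ is within $\eta_L$ of $\bar f$ in $L^1$, where $\eta_L\to0$.

Return to the free box and group its cells into cubes of $L^d$ cells. All but a vanishing fraction of the cubes are at distance at least $\sqrt n$ from the boundary. By regularity and uniform integrability, the $L^1$ distance between the average over such a cube and $\bar f$ is at most $\eta_L+o(1)$, uniformly in the cube. Sum over the cubes, let $n\to\infty$, and then let $L\to\infty$.
\end{proof}

\end{document}
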